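# What Are the MAP Weights Worth? De-Anonymization in Random Graphs with Community Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a public and an anonymized network are sampled with probability $s$ from one stochastic block model with known communities, the maximum a posteriori (MAP) attack minimizes a weighted count of mismatched edges. In this paper, the cost of dropping the weights is determined. The number and sizes of the communities are arbitrary, the edge probabilities are below $1/2$, and the sampled graphs have vanishing density in every block. Matching necessary and sufficient conditions for perfect de-anonymization are obtained for both attacks, up to a factor $1\pm\epsilon$ in $s^2$. They show that the weights save at most a factor $(3+\sqrt2)/2$ in $s^2$, and that this constant is best possible. If the goal is to identify all but $o(n)$ of the $n$ users, the largest possible saving is instead of order $\log n$.

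## I. Introduction

Removing names from a social network does little for its users if an attacker can align it with a second, public network [1]. Pedarsani and Grossglauser [2] modeled this threat by sampling both networks, with edge sampling probability $s$, from one Erdős–Rényi graph. Their attacker chooses the matching with the fewest mismatched edges.

Onaran, Garg and Erkip [3] replaced the underlying graph by a stochastic block model with known communities. They showed that the MAP attack weights each mismatch according to the density of its block, and observed that the unweighted count is in general sub-optimal. Their performance guarantee, however, is proved for the unweighted count. The weighted cost has since been adopted elsewhere [4], but to our knowledge nobody has asked how much the weights gain. The question matters because computing them requires the model parameters, and because a guarantee against the unweighted attack is useful only if the optimal attack is not much stronger.

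The known thresholds do not answer it. For one community, where the two attacks coincide, the threshold for perfect de-anonymization is due to Cullina and Kiyavash [5] for sparse graphs and to Wu, Xu and Yu [6] in general. For balanced communities in sparse graphs, it is governed by isolated nodes of the intersection graph [7]–[9]. Rácz and Sridhar [10] gave a sufficient condition for general edge probabilities below $n^{-1/2-\epsilon}$. They asked about denser graphs and about converses adapted to the model. We will see that the weights do not move the threshold when all edge probabilities vanish. Lyzinski and Sussman [11] showed that edge mismatch can mislead when the two graphs have different distributions, whereas here they have the same one.

We assume that the edge probabilities are below $1/2$ and that every block of the sampled graphs has vanishing density. Our contributions are as follows. First, we locate the thresholds of both attacks for any number of communities of any sizes, with sparse and dense underlying blocks allowed together. Second, we show that the thresholds for $s^2$ differ by a factor of at most $(3+\sqrt2)/2\approx2.207$. This constant is approached already in the two-community model of [3]. Third, we show that the worst-case factor becomes of order $\log n$ if $o(n)$ errors are tolerated. There are models in which the MAP attack identifies almost everyone while the unweighted attack identifies almost nobody.

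As in [3], and unlike [8]–[10], the attacker knows the community labels. We do not consider running time.

## II. System Model

The node set $V$, with $|V|=n$, is partitioned into communities $C_1,\dots,C_k$ of sizes $n_i\ge1$. In the underlying graph, nodes of $C_i$ and $C_j$ are joined independently with probability $p_{ij}$. The graphs $g_1$ and $g_2$ each keep every edge independently with probability $s$. All parameters may depend on $n$. Except in Remark 4, we assume
$$0<p_{ij}<\tfrac12,\qquad 0<s<1,\qquad \eta:=s\max_{i,j}p_{ij}\to0. \tag{1}$$
This covers both $\max p_{ij}\to0$ with arbitrary $s$, and dense underlying graphs with $s\to0$.

Let $\Pi$ be the set of permutations that preserve every community. The nodes of $g_2$ are relabeled by a uniform $\pi_0\in\Pi$. For a pair $f$ of distinct nodes, let $A_f$ and $B_f$ indicate an edge in $g_1$ and $g_2$. Given block weights $w$, the attacker minimizes
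$$\Delta_\pi=\sum_f w_f\,|A_f-B_{\pi(f)}|$$
over $\Pi$, breaking ties uniformly. The *edge mismatch attack* uses $w\equiv1$. By [3, Theorem 1], the *MAP attack*, which maximizes the probability of returning $\pi_0$, uses
$$\omega_{ij}=\log\frac{1-p_{ij}s(2-s)}{p_{ij}(1-s)^2}.$$
An attack is *perfect* if it returns $\pi_0$ asymptotically almost surely (a.a.s.). It is *almost perfect* if a.a.s. it misidentifies $o(n)$ nodes.

In analyzing these attacks we take $\pi_0$ to be the identity. Minimizing $\Delta_\pi$ is the same as maximizing the *overlap* $\sum_f w_fA_fB_{\pi(f)}$, or
$$\Gamma_\pi=\sum_f w_f\,(A_fB_{\pi(f)}-A_fB_f).$$
Let $S_\pi$ be the set of nodes moved by $\pi$, and $\mathcal E(S)$ the set of pairs meeting $S$. A node is *movable* if its community has at least two members. Quantities indexed by communities are also indexed by their nodes or node pairs. For a node quantity such as $\mu$, we write $\mu(S)=\sum_{v\in S}\mu_v$.

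## III. Probability of Error

A correctly matched pair is an edge of both graphs with probability $a_{ij}=p_{ij}s^2$. For a wrongly matched pair this probability is $b_{ij}=p_{ij}^2s^2$.

**Definition 1.** Let $\mu_i=\sum_jn_ja_{ij}$, $\nu_i=\sum_jn_jb_{ij}$, and
$$D_i=\sum_jn_j\big(\sqrt{a_{ij}}-\sqrt{b_{ij}}\big)^2,\qquad U_i=\big(\sqrt{\mu_i}-\sqrt{\nu_i}\big)^2.$$
Put $K=D$ for the MAP attack and $K=U$ for the edge mismatch attack, and let
$$\Lambda_K(t)=\sum_{i:\,n_i\ge2}n_i^2e^{-2tK_i}.$$

Thus $\mu_v=\sum_{x\in V}a_{vx}$, where the term $x=v$ is included. Since $b_{ij}\le a_{ij}/2$, the Cauchy–Schwarz inequality gives
$$\mu_i/12\le U_i\le D_i\le\mu_i. \tag{2}$$
Let $\mu_*$ be the smallest $\mu_v$ over movable nodes.

**Theorem 1.** *Assume (1). For either attack, if $\Lambda_K(1-\epsilon)\to0$ for some fixed $\epsilon\in(0,1)$, then the attack is perfect.*

*Proof.* We first show that the products in $\Gamma_\pi$ behave like independent Poisson variables.

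**Proposition 1.** *Let $\pi\in\Pi$, let $\mathcal E$ be a set of pairs not fixed by $\pi$, and let $|x_f|,|y_f|\le M$. Then*
$$\log\mathbb E\exp\sum_{f\in\mathcal E}\big(x_fA_fB_f+y_fA_fB_{\pi(f)}\big)\le\sum_{f\in\mathcal E}\big[a_f(e^{x_f}-1)+b_f(e^{y_f}-1)+16e^{23M}\eta a_f\big].$$

*Proof.* Add the products to the exponent one at a time. Let $W$ be the exponential built so far, and $Z$ the next product, belonging to the pair $f$. Each pair occurs in at most three products. If $\Phi\ge0$ depends on at most three pairs, deleting the at most nine factors of $W$ that involve them shows that $\mathbb E[W\Phi]\le e^{18M}\,\mathbb EW\,\mathbb E\Phi$.

At most four earlier products $Z'$ share a pair with $Z$. Deleting their factors gives a variable $W_0$ independent of $Z$, with $|W-W_0|\le e^{4M}W\sum Z'$. Each $ZZ'$ involves at least three indicators on at least two pairs of one block, so $\mathbb E[ZZ']\le p_f^2s^3\le\eta a_f$. Also $\mathbb EZ\,\mathbb EZ'\le\eta a_f$. Hence
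$$|\operatorname{Cov}(W,Z)|=|\operatorname{Cov}(W-W_0,Z)|\le8e^{22M}\eta a_f\,\mathbb EW.$$
The claim follows from $\mathbb E[We^{xZ}]=\mathbb EW+(e^x-1)\mathbb E[WZ]$ and $\log(1+u)\le u$. ∎

Put $\ell_v=(1-\epsilon)K_v$ and $K'_v=(1-\epsilon/2)K_v$. The hypothesis implies $\mu_*\to\infty$. At most $n_i^t$ permutations of $C_i$ move exactly $t$ nodes, so for large $n$,
$$\sum_{\pi\in\Pi}e^{-\ell(S_\pi)}\le\prod_{i:\,n_i\ge2}\Big(1+\sum_{t\ge2}(n_ie^{-\ell_i})^t\Big)\le2,\qquad\sum_Fe^{-2\mu(F)}\le2, \tag{3}$$
where $F$ ranges over sets of movable nodes. In this proof, $c>0$ and the constants in $O(\cdot)$ depend only on $\epsilon$.

*Step 1: Chernoff parameters.* For $K=U$ let $w\equiv1$. For $K=D$, optimality of the MAP attack allows us to analyze any weights, and we use $w_{ij}=\min\{\log(1/p_{ij}),\,2\log(4/\epsilon)\}$.

We choose positive numbers $\tau_v,\theta_v$, constant on communities, from finite sets that depend only on $\epsilon$. They will satisfy
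$$\sum_{x\in V}\big[a_{vx}(1-e^{-\tau_vw_{vx}})-b_{vx}(e^{\tau_vw_{vx}}-1)\big]\ge K'_v \tag{4}$$
and, for every $I\subseteq V$, with $\theta_f=\max_{v\in f\cap I}\theta_v$,
$$\sum_{f\in\mathcal E(I)}\Big[w_fa_f-b_f\frac{e^{\theta_fw_f}-1}{\theta_f}\Big]\ge\sum_{v\in I}\frac{K'_v}{\theta_v}-O(|I|). \tag{5}$$

For $K=D$, take $\tau_v=1/2$ and $\theta_v=1$. As $b\le ae^{-w}$, each term of (4) is at least $a(1-e^{-w/2})^2\ge(1-\epsilon/2)(\sqrt a-\sqrt b)^2$. Each term of (5) is at least
$$a(w-1+e^{-w})\ge2a(1-e^{-w/2})^2,$$
since the difference vanishes at $w=0$ and has derivative $a(1-e^{-w/2})^2$. Assigning half of this to each endpoint in $I$ proves (5).

For $K=U$, let $y_0=\sqrt{\nu_v/\mu_v}$. Let $y=e^{-\tau_v}<3/4$ be $y_0$ rounded up to a multiple of $\epsilon/24$. By (2), the left side of (4) is
$$\mu_v(1-y-y_0^2/y+y_0^2)\ge U_v-\mu_v(y-y_0)\ge K'_v.$$
Next put $t=1/y_0\ge\sqrt2$. Let $\theta_v$ be $0.88$ if $t<2$, $1.25$ if $2\le t<3$, and $2$ if $t\ge3$. The function $\phi(\theta)=(e^\theta-1)/\theta$ exceeds $1.6$ at all three values. Together with $a_f\ge2b_f$, this gives
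$$a_f-b_f\phi(\theta_f)\ge\sum_{v\in f\cap I}\big[a_f/2-b_f(\phi(\theta_v)-0.8)\big].$$
So (5) follows if $\mu_v/2-\nu_v(\phi(\theta_v)-0.8)\ge U_v/\theta_v$, that is, if
$$2t-(1-\theta_v/2)t^2+0.8\,\theta_v-e^{\theta_v}\ge0.$$
The left side is concave in $t$. For $\theta_v=0.88$ it exceeds $0.001$ at $t=\sqrt2$ and $0.05$ at $t=2$. For $\theta_v=1.25$ it exceeds $0.009$ at $t=2$ and $0.13$ at $t=3$. For $\theta_v=2$ it is increasing and exceeds $0.2$ at $t=3$.

*Step 2: Crowded nodes.* Fix a small $\zeta>0$ and put $\delta=\frac12e^{-4/\zeta}\le\zeta$. For an integer $m\ge\mu_*$, let $\Pi_m=\{\pi:\lceil\mu(S_\pi)\rceil=m\}$. By (3), $|\Pi_m|\le2e^m$. All $o(m)$ terms below are uniform in $m$.

Write $a(v,S)=\sum_{x\in S}a_{vx}$. Call $v\in S_\pi$ *crowded* if $a(v,S_\pi)\ge\delta\mu_v$, and let $I$ be the set of crowded nodes.

**Proposition 2.** *As $\pi$ ranges over $\Pi_m$, the set $I$ takes at most $e^{o(m)}$ values.*

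*Proof.* Let $F$ contain each node of $S_\pi$ independently with probability $\varrho=\mu_*^{-1/2}$. Let $N(F)$ be the set of movable $v$ with $a(v,F)\ge\varrho\delta\mu_v/2$. The variance of $a(v,F)$ is at most its mean. By Chebyshev's inequality, a crowded node lies outside $N(F)$ with probability at most $4\varrho/\delta$. Hence some $F$ satisfies
$$\mu(F)+\mu(I\setminus N(F))\le5\varrho m/\delta.$$
By (3), there are at most $2e^{10\varrho m/\delta}$ choices for each of $F$ and $I\setminus N(F)$. Since $\sum_va(v,F)=\mu(F)$, we also have $|N(F)|\le10m/(\delta^2\mu_*)=o(m)$. This leaves $e^{o(m)}$ choices for $I\cap N(F)$. ∎

Partition $S_\pi$ into *classes*: the set $I$, and the groups of uncrowded nodes with equal $\tau_v$. There are $O(1)$ classes, and the moved nodes of each community lie in a single class. So $\pi$ is the product of its restrictions $\sigma\in\Pi$ to the classes.

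Let $\mathcal E_\times$ be the set of pairs joining different classes. Comparing contributions pair by pair gives
$$\Gamma_\pi\le\sum_\sigma\Gamma_\sigma+O(R_\pi),\qquad R_\pi=\sum_{f\in\mathcal E_\times}(A_fB_f+A_fB_{\pi(f)}). \tag{6}$$
No pair in $\mathcal E_\times$ is fixed by $\pi$. Each has an uncrowded endpoint, so $\sum_{\mathcal E_\times}a_f\le\delta m$. Proposition 1 gives $\log\mathbb Ee^{4R_\pi/\zeta}\le m+o(m)$. Thus $R_\pi\le\zeta m$ for all $\pi\in\Pi_m$, except with probability $e^{-2m+o(m)}$.

*Step 3: Uncrowded classes.* Let $\sigma$ move an uncrowded class $J$ with parameter $\tau$. Then $\sum_{v,x\in J}a_{vx}\le\delta m$, so Proposition 1 and (4) give
$$\log\mathbb Ee^{\tau\Gamma_\sigma}\le-K'(J)+O(\delta m)+o(m).$$
By Markov's inequality, $\tau\Gamma_\sigma$ exceeds this bound by $\ell(J)+\zeta m$ with probability at most $e^{-\ell(J)-\zeta m}$. By (2) and (3), except with probability $2e^{-\zeta m}$, all such $\sigma$ satisfy
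$$\Gamma_\sigma\le-c\,\mu(S_\sigma)+O(\zeta m). \tag{7}$$

*Step 4: The crowded class.* Let $\sigma$ move $I$. It fixes at most $|I|\le m/\mu_*=o(m)$ pairs of $\mathcal E(I)$. Therefore $\Gamma_\sigma\le Y-X+o(m)$, where
$$X=\sum_{f\in\mathcal E(I)}w_fA_fB_f,\qquad Y=\sum_{f\ne\sigma(f)}w_fA_fB_{\sigma(f)}.$$
The sum $X$ has independent bounded terms and depends on $\sigma$ only through $I$. By the Chernoff bound and Proposition 2, we have $X\ge\mathbb EX-\zeta m$ for all $I$, except with probability $e^{-c\zeta^2m+o(m)}$.

To bound $Y$ we reveal $\sigma$ in stages. Let $\vartheta_1<\dots<\vartheta_r$, with $r\le3$, be the possible values of $\theta_v$, and let $I_g=\{v\in I:\theta_v=\vartheta_g\}$. Let $Y_g$ be the part of $Y$ with $\theta_f=\vartheta_g$, and put
$$\Phi_g=\sum_{f\in\mathcal E(I):\,\theta_f=\vartheta_g}b_f(e^{\vartheta_gw_f}-1).$$
Given $I$, the variables $Y_1,\dots,Y_h$ depend on $\sigma$ only through its restriction to $I_1\cup\dots\cup I_h$. Apply Proposition 1 and Markov's inequality to each such restriction, and sum using (3) and Proposition 2. Except with probability $e^{-\zeta m+o(m)}$, for all $I$, $\sigma$ and $h$,
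$$\sum_{g\le h}\big(\vartheta_gY_g-\Phi_g-\ell(I_g)\big)\le\zeta m.$$
Multiply by $1/\vartheta_h-1/\vartheta_{h+1}$, where $1/\vartheta_{r+1}=0$, and sum over $h$. This yields
$$Y\le\sum_g\frac{\Phi_g+\ell(I_g)}{\vartheta_g}+O(\zeta m).$$
By (5), the bound (7) therefore holds for the crowded class too.

Inserting (7) in (6) gives $\Gamma_\pi\le-c(m-1)+O(\zeta m)$, which is negative if $\zeta$ is small enough. The exceptional probabilities decay exponentially in $m$, so their sum over $m\ge\mu_*$ tends to zero. ∎

**Theorem 2.** *Assume (1) and fix $\epsilon>0$. For either attack:*

*(a) If $\Lambda_K(1+\epsilon)\to\infty$, then it returns $\pi_0$ with probability $o(1)$.*

*(b) If it is perfect, then $\Lambda_K(1+\epsilon)\to0$.*

*Proof.* Let $N$ count the transpositions $\pi\in\Pi$ with $\Gamma_\pi\ge0$. The attack succeeds with probability at most $\mathbb E[1/(N+1)]$. For (a) we show that $N\to\infty$ in probability.

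In a block of density $p$, the law of $(A_f,B_f)$ is $P_{11}=ps^2$, $P_{10}=P_{01}=ps(1-s)$ and $P_{00}=1-ps(2-s)$. Put $\alpha=P_{11}P_{00}$ and $\beta=P_{10}^2$, so that $\alpha/\beta=e^\omega\ge2$. Define $\bar\mu,\bar\nu,\bar K$ as in Definition 1, with $\alpha,\beta$ in place of $a,b$. Both $\sqrt a-\sqrt\alpha$ and $\sqrt b-\sqrt\beta$ are $O(\sqrt{\eta a})$. By (2), $\bar K_i=(1+o(1))K_i$ uniformly in $i$.

Let $t_{ij}=\omega_{ij}/2$ for the MAP attack, and $t_{ij}=\frac12\log(\bar\mu_i/\bar\nu_i)$ for the edge mismatch attack. Put $y=1-e^{-t}$, $z=e^t-1$ and $\chi=\beta e^{2t}$. For both attacks, with every summand indexed by $ij$,
$$\sum_jn_j\alpha y^2=\sum_jn_j\beta z^2=\sum_jn_j(\alpha y-\beta z)=\bar K_i,\qquad\sum_jn_j\chi_{ij}=\bar\mu_i\le\mu_i. \tag{8}$$
For $u,v\in C_i$, the variable $\Gamma_{(uv)}$ is a positive multiple of
$$T_{uv}=\sum_{x\ne u,v}t_{vx}\xi_x,\qquad\xi_x=-(A_{ux}-A_{vx})(B_{ux}-B_{vx}).$$
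The $\xi_x$ are independent. Each equals $-1$ with probability $2\alpha_{vx}$, equals $1$ with probability $2\beta_{vx}$, and is otherwise $0$. In particular, for large $n$,
$$\mathbb P\{T_{uv}\ge0\}\ge\prod_x(1-2\alpha_{vx})\ge e^{-3\mu_i}. \tag{9}$$

**Proposition 3.** *For each $\gamma>0$ there is $c_\gamma>0$ such that, for large $n$, $\mathbb P\{T_{uv}\ge0\}\ge c_\gamma e^{-2\bar K_i-\gamma\mu_i}$ for all $i$ and all distinct $u,v\in C_i$.*

*Proof.* Fix a small $\rho>0$ and let $L=\{x\in V:t_{vx}\le\log(1/\rho)\}$. For the edge mismatch attack, $L$ is $V$ or empty. Outside $L$ we have $y^2\ge1-2\rho$. So all $\xi_x$ with $x\notin L$ are nonnegative with probability at least
$$\exp\Big(-2\sum_{x\notin L}\alpha y^2-5\rho\mu_i\Big).$$

Let $T_L$ be the part of $T_{uv}$ from $L$, let $\mu'=\sum_L\alpha$, and let
$$\psi(\lambda)=2\sum_L\big[\alpha(e^{-\lambda t}-1)+\beta(e^{\lambda t}-1)\big].$$
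Then $\psi(1)=-2\sum_L\alpha y^2$ and $\psi'(1)=0$. Since $t\ge\frac12\log2$, we have $c_1\mu'\le\psi''\le c_2\mu'$ on $[1,2]$, with $c_1,c_2>0$ depending only on $\rho$. On this interval, $\log\mathbb Ee^{\lambda T_L}$ and its first two derivatives differ from those of $\psi$ by $O(\eta(\mu'+1))$.

Tilt the law of $T_L$ by $\lambda=1+\rho'$, for a small fixed $\rho'$. Suppose $\mu'$ exceeds a large constant $\mu_0(\rho,\rho')$. The tilted mean then lies between $c_1\rho'\mu'/2$ and $2c_2\rho'\mu'$, and the tilted variance is at most $2c_2\mu'$. So $0\le T_L\le4c_2\rho'\mu'$ has tilted probability at least $1/2$. Undoing the tilt,
$$\mathbb P\{T_L\ge0\}\ge\tfrac12\exp(\psi(1)-9c_2\rho'\mu').$$
If $\mu'\le\mu_0$, this probability is at least $e^{-3\mu_0}$, as in (9). Multiply the bounds for $L$ and its complement, and choose $\rho$ and then $\rho'$ so that $5\rho+9c_2\rho'\le\gamma$. ∎

We turn to the second moment. By (8), $\mathbb Ee^{T_{uv}}=O(e^{-2\bar K_i})$. This remains true if two more terms are omitted from $T_{uv}$.

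Consider first overlapping transpositions $(uv)$ and $(uv')$. Conditioning on $(A_{ux},B_{ux})$ shows that each $x\notin\{u,v,v'\}$ contributes to $\mathbb Ee^{T_{uv}+T_{uv'}}$ the factor
$$P_{11}(1-P_{00}y)^2+P_{00}(1-P_{11}y)^2+2P_{10}(1+P_{10}z)^2\le1-4(\alpha y-\beta z)+\alpha y^2+2\eta\beta z^2.$$
The two remaining terms are independent of these. By Cauchy–Schwarz they contribute at most $1+2\chi_{ii}$. So (8) gives
$$\mathbb P\{T_{uv}\ge0,\ T_{uv'}\ge0\}=O\big((1+\mu_i)e^{-(3-2\eta)\bar K_i}\big). \tag{10}$$

Next let $\{u,v\}\subseteq C_i$ and $\{u',v'\}\subseteq C_j$ be disjoint. Write $T_{uv}=T+R$ and $T_{u'v'}=T'+R'$, where $R$ and $R'$ collect the terms that use the four pairs between these sets. Then $T$, $T'$ and $(R,R')$ are independent.

The event $G=\{R=R'=0\}$ has $\mathbb P(G^c)=O(a_{ij})$. Also $\mathbb P\{T_{uv}\ge0\}\ge\mathbb P(G)\mathbb P\{T\ge0\}$, and likewise for $T'$. Splitting on $G$, the covariance of the events $\{T_{uv}\ge0\}$ and $\{T_{u'v'}\ge0\}$ is at most
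$$\mathbb Ee^T\,\mathbb Ee^{T'}\big(\mathbb P(G^c)+\mathbb E[e^{R+R'};G^c]\big).$$
Now $e^{R+R'}\le e^{2R^+}+e^{2(R')^+}-1$ and $\mathbb Ee^{2R^+}\le(1+2\chi_{ij})^2$. The covariance is therefore at most
$$O\big((1+\mu_i+\mu_j)(a_{ij}+\chi_{ij}+\chi_{ji})\,e^{-2\bar K_i-2\bar K_j}\big). \tag{11}$$

Put $Z_i=n_ie^{-\bar K_i}$. For an integer $h\ge1$, let $W_h$ be the sum of $Z_i^2$ over communities with $n_i\ge2$ and $\lceil\bar K_i\rceil=h$. The hypothesis of (a) gives $\sum_hW_he^{-\epsilon h}\to\infty$. We can therefore choose $h=h(n)$ with $W_he^{-\epsilon h/2}\to\infty$.

Let $N_h\le N$ count only the transpositions in these communities. In them, $\mu_i\le13h$ and $Z_i\le\min\{n_i,\sqrt{W_h}\}$. Proposition 3 gives $\mathbb EN_h\ge cW_he^{-\epsilon h/10}$. Summing over these communities, $\sum_iZ_i^3\le W_h^{3/2}$ and, by (8),
$$\sum_{i,j}Z_i^2Z_j^2(a_{ij}+\chi_{ij})\le\sqrt{W_h}\sum_iZ_i^2\sum_jn_j(a_{ij}+\chi_{ij})\le26h\,W_h^{3/2}.$$
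Hence (10) and (11) yield $\operatorname{Var}N_h=O(h^2e^{2\eta h}W_h^{3/2})$, and
$$\frac{\operatorname{Var}N_h}{(\mathbb EN_h)^2}=O\big((W_he^{-\epsilon h/2})^{-1/2}\big)\to0.$$
Since $\mathbb EN_h\to\infty$, this proves (a).

For (b), note that a perfect attack requires $\mu_*\to\infty$ by (9). By (2), $\Lambda_K(1+\epsilon/2)\ge e^{\epsilon\mu_*/12}\Lambda_K(1+\epsilon)$. If $\Lambda_K(1+\epsilon)$ did not vanish, (a) would apply along a subsequence, a contradiction. ∎

**Corollary 2.1.** *Consider two communities with $n_1,n_2\to\infty$, $p_{11}=p_{22}=p\to0$ and $p_{12}=q\to0$, and fix $\epsilon>0$. Both attacks are perfect if*
$$s^2(n_1p+n_2q)\ge(1+\epsilon)\log n_1\quad\text{and}\quad s^2(n_2p+n_1q)\ge(1+\epsilon)\log n_2.$$
*No attack is perfect if either inequality is reversed with $1-\epsilon$ in place of $1+\epsilon$.*

*Proof.* When $\max p_{ij}\to0$, both $D_i$ and $U_i$ are $(1+o(1))\mu_i$. ∎

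*Remark 1.* Corollary 2.1 settles, to first order, the regime analyzed in [3], whose sufficient condition has $s(1-\sqrt{1-s^2})/3$ in the role of $s^2$. For $k=1$, Theorems 1 and 2 give the threshold $nps^2(1-\sqrt p)^2=\log n$ of [6]. For one community, that work also treats non-vanishing $ps$.

*Remark 2.* Three ideas above come from [6]: bounding gained and lost edges jointly near $\pi_0$ but separately far from it, the inequality used for $K=D$ in (5), and the second moment over transpositions (see also [12]). With many communities, one permutation can be near $\pi_0$ in some places and far from it in others. Proposition 2, which is in the spirit of the container method [13], separates the two cases. The staged union bound in Step 4 follows the analysis of generalized random energy models [14].

## IV. The Value of the Weights

Both $D_i$ and $U_i$ are proportional to $s^2$. We therefore fix the underlying model and compare the values of $s^2$ that the two attacks need. Let
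$$\kappa(p)=\frac{2-\sqrt p}{2-2\sqrt p}.$$
This function increases from $1$ at $p=0$ to $(3+\sqrt2)/2$ at $p=1/2$.

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and $p\in(0,1/2]$.*

*(a) Suppose that all $p_{ij}\le p$ and that $s$ and $s'$ both satisfy (1). If some attack is perfect at $s$ and $(s')^2\ge(\kappa(p)+\epsilon)s^2$, then the edge mismatch attack is perfect at $s'$.*

*(b) If $p<1/2$, there are two-community models with $p_{11}=p_{22}=p>p_{12}$, and a sequence $s_*\to0$, with the following property. The MAP attack is perfect at $s^2=(1+\epsilon)s_*^2$, while the edge mismatch attack returns $\pi_0$ with probability $o(1)$ at $s^2=(\kappa(p)-\epsilon)s_*^2$.*

*Proof.* Let $r=2/\sqrt p-1$, so that $\kappa(p)=r/(r-1)$. Since $\sqrt{a_{ij}b_{ij}}\ge b_{ij}/\sqrt p$, we have $D_i\le\mu_i-r\nu_i$. The identity
$$rU_i-(r-1)(\mu_i-r\nu_i)=(\sqrt{\mu_i}-r\sqrt{\nu_i})^2$$
then gives $D_i\le\kappa(p)U_i$. Thus $U_i$ at $s'$ is at least $1+\epsilon/\kappa(p)$ times $D_i$ at $s$. If some attack is perfect at $s$, so is the MAP attack. Part (a) follows from Theorem 2(b) at $s$ and Theorem 1 at $s'$, both applied with $\epsilon/10$.

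For (b), let $n_1=\lfloor n/\log n\rfloor$ and $n_2=n-n_1$. Choose $p_{12}\to0$ by $n_2p_{12}=((2-\sqrt p)^2-1)\,n_1p$. Then
$$D_1\sim2s^2n_1p(1-\sqrt p)(2-\sqrt p),\qquad U_1\sim4s^2n_1p(1-\sqrt p)^2,$$
so $D_1/U_1\to\kappa(p)$. Define $s_*$ by $D_1=\log n$. For $s=\Theta(s_*)$, both $D_2$ and $U_2$ have order $\log^2n$, so the second community contributes $o(1)$ to $\Lambda_K$. The claim follows from Theorems 1 and 2(a). ∎

No constant factor suffices once a few errors are tolerated.

**Theorem 4.** *(a) Let $s$ and $s'$ satisfy (1), with $(s')^2\ge c\,s^2\log n$ for a fixed $c>0$. If some attack is almost perfect at $s$, then the edge mismatch attack is almost perfect at $s'$.*

*(b) Let $n=k^2$, and take $k$ communities of size $k$, with $p_{ii}=1/4$ and $p_{ij}=1/k$ for $i\ne j$. Let $s^2=\lambda/k$, where $\lambda\to\infty$ and $\lambda=o(\log n)$. Then the MAP attack is almost perfect, while a.a.s. the edge mismatch attack identifies only $o(n)$ nodes correctly.*

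*Since $\lambda$ may grow arbitrarily slowly, the factor $\log n$ in (a) cannot be replaced by any $o(\log n)$.*

*Proof.* (a) Let $u,v$ share a community, and reveal $\pi_0$ on all other nodes. Two equally likely matchings remain, and the MAP rule is the best test between them. By (9), every attack misidentifies $v$ with probability at least $\frac12e^{-3\mu_v}$. Hence, for each fixed $M$, only $o(n)$ movable nodes have $\mu_v\le M$ at $s$.

Let primes denote quantities at $s'$. Apply Proposition 1 with $-x_f=y_f=\frac12\log2$. Since $b'_f\le a'_f/2$ and $3/2-\sqrt2>1/12$, for large $n$,
$$\mathbb P\{\Gamma_\pi\ge0\}\le\exp\Big(-\frac1{12}\sum_{f\ne\pi(f)}a'_f\Big)\le\exp\Big(-\frac{\mu'(S_\pi)/2-n}{12}\Big).$$
A union bound over at most $n^n$ permutations shows that a.a.s. every minimizer has $\mu'(S_\pi)\le50n\log n$. Then $\mu(S_\pi)\le50n/c$, so $|S_\pi|\le o(n)+50n/(cM)$. As $M$ is arbitrary, (a) follows.

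(b) Fix $\delta\in(0,1)$. In this model $\eta=k^{-1/2+o(1)}$, $\sum_fa_f\le n\lambda$ and $|\Pi|\le k^n$.

For the MAP attack, $1/p_f\le e^{\omega_f}\le2/p_f$. Apply Proposition 1 with $x_f=0$ and $y_f=\omega_f/100$. Then $e^{23M}\eta\to0$, and the resulting bound is at most $3n\lambda$. So a.a.s., for all $\pi$,
$$\sum_{f\ne\pi(f)}\omega_fA_fB_{\pi(f)}\le200\,n\log k.$$
By the Chernoff bound and a union bound over $2^n$ sets, a.a.s. every set of at least $\delta n$ nodes meets at least $\delta n\lambda/4$ inter-community pairs with $A_fB_f=1$. A permutation in $\Pi$ that moves this set fixes none of these pairs, and each has weight at least $\log k$. Hence $\Gamma_\pi\le(200-\delta\lambda/4)\,n\log k<0$ whenever $|S_\pi|\ge\delta n$.

For the edge mismatch attack, put $\vartheta=\log((\log k)/\lambda)\to\infty$ and $h=(\log k)/\vartheta$. Note that $\lambda=o(h)$. Apply Proposition 1 with $x_f=0$ and $y_f=\vartheta-\log\vartheta$, so that $e^{y_f}=h/\lambda$. Again $e^{23M}\eta\to0$, and the resulting bound is $O(nh)=o(n\log k)$.

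At most $2^nk^{(1-\delta)n}$ permutations in $\Pi$ fix $\delta n$ or more nodes. Fixed pairs contribute at most $\sum_fA_fB_f$ to the overlap, which is a.a.s. $O(n\lambda)$. So a.a.s. all these permutations have overlap at most
$$(1-\delta+o(1))\,nh. \tag{12}$$
It remains to find a permutation with larger overlap.

**Proposition 4.** *Let $Q\subseteq C_i$ and $R\subseteq C_j$ be disjoint, with $|Q|\to\infty$ and $p_{ij}s\to0$. Put $\bar d=|R|p_{ij}s$ and $\nu=|R|b_{ij}$. Suppose that, for a fixed $c>0$ and an integer $t$ with $\nu\le t=O(\log|Q|)$,*
$$\bar d\ge|Q|^c,\qquad t\log(t/\nu)-t+\nu\le(1-c)\log|Q|.$$
*Then a.a.s. some permutation $\sigma$ of $Q$ has $\sum_{u\in Q,\,x\in R}A_{ux}B_{\sigma(u)x}\ge(1-o(1))\,t|Q|$.*

*Proof.* Let $d=\lfloor\bar d-\bar d^{2/3}\rfloor$. A.a.s. every $u\in Q$ has at least $d$ neighbors in $R$ in each graph. Let $F_u$ and $G_u$ be random $d$-subsets of these two neighborhoods, or of $R$ if a neighborhood is too small. Each is a uniform $d$-subset of $R$, and the pairs $(F_u,G_u)$ are independent over $u$.

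Form a bipartite graph on two copies of $Q$ by joining $u$ to $v\ne u$ if $|F_u\cap G_v|=t$. By Stirling's formula, this has probability
$$\rho=\frac{\binom dt\binom{|R|-d}{d-t}}{\binom{|R|}d}\ge\frac{(d-t)^{2t}}{t!\,|R|^t}\Big(1-\frac d{|R|-d}\Big)^d\ge|Q|^{-1+c-o(1)}.$$
Every degree is binomial with parameters $|Q|-1$ and $\rho$, so a.a.s. all degrees are $(1+o(1))|Q|\rho$. By Kőnig's edge coloring theorem, there is a matching of size $(1-o(1))|Q|$. Extend it to a permutation. ∎

In each community, let $R$ consist of $\lceil\delta k/3\rceil$ nodes and $Q$ of the others, and let $t=\lfloor(1-\delta/3)h\rfloor$. Here $\bar d=k^{1/2+o(1)}$, $\nu=\Theta(\lambda)$, and $t\log(t/\nu)\le(1-\delta/3+o(1))\log k$, so Proposition 4 applies. By Markov's inequality, its conclusion holds a.a.s. in all but $o(k)$ communities.

Combining these permutations gives an overlap of at least $(1-2\delta/3)nh$, which exceeds (12). Thus a.a.s. every minimizer fixes fewer than $\delta n$ nodes. ∎

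*Remark 3.* In Theorem 4(b), the unweighted attack gives up the informative inter-community edges in exchange for accidental agreements inside the dense blocks. The scale $kh$ of these agreements is that of the maximal overlap of two independent random graphs, studied by Du, Gong and Huang [15].

*Remark 4.* Theorems 1 and 2 say that transpositions determine both thresholds. For the edge mismatch attack, this needs some bound on $p_{ij}$: Theorem 1 becomes false if a block may have any fixed density $p>1/(2e-4)\approx0.696$.

To see this, let $x=2+1/(2p)<e$. Fix $x'\in(x,e)$ and $c>1$ with $c\,(x'\log x'-x'+1)<1$. Take two communities with $n_2=\lfloor\sqrt{n_1}\rfloor$ and $p_{12}=p<1$. Choose $s$ and $p_{11}=p_{22}$ so that
$$\nu:=n_2p^2s^2=c\log n_1,\qquad n_1p_{11}s^2=(4-1/p)\,\nu.$$
Then $\eta\to0$, $U_1\sim c\log n_1$ and $U_2=n^{1/2+o(1)}$, so $\Lambda_U(1-\epsilon)\to0$ for small $\epsilon$. The true matching a.a.s. has overlap $(x+o(1))\nu n_1$. However, Proposition 4 does not use $p_{ij}<1/2$. With $Q=C_1$, $R=C_2$ and $t=\lfloor x'\nu\rfloor$, it gives a matching with overlap at least $(x'-o(1))\nu n_1$.

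## V. Conclusion

We have compared the MAP attack with the edge mismatch attack on block models with known communities, edge probabilities below $1/2$ and vanishing sampled density. For identifying every user, the two thresholds are given by $D_i$ and $U_i$, and the weights are worth at most a factor $(3+\sqrt2)/2$ in $s^2$. For identifying almost every user, they are worth at most a factor of order $\log n$. Neither bound can be improved. In particular, a network can resist the edge mismatch attack almost completely while the MAP attack identifies almost all of its users.

## References

[1] A. Narayanan and V. Shmatikov, "De-anonymizing social networks," *IEEE Symp. Security and Privacy*, 2009.

[2] P. Pedarsani and M. Grossglauser, "On the privacy of anonymized networks," *ACM SIGKDD*, 2011.

[3] E. Onaran, S. Garg and E. Erkip, "Optimal de-anonymization in random graphs with community structure," arXiv:1602.01409, 2016.

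[4] L. Fu, X. Fu, Z. Hu, Z. Xu and X. Wang, "De-anonymization of social networks with communities: When quantifications meet algorithms," arXiv:1703.09028, 2017.

[5] D. Cullina and N. Kiyavash, "Exact alignment recovery for correlated Erdős–Rényi graphs," arXiv:1711.06783, 2017.

[6] Y. Wu, J. Xu and S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," *IEEE Trans. Inf. Theory*, vol. 68, no. 8, 2022.

[7] D. Cullina, K. Singhal, N. Kiyavash and P. Mittal, "On the simultaneous preservation of privacy and community structure in anonymized networks," arXiv:1603.08028, 2016.

[8] M. Z. Rácz and A. Sridhar, "Correlated stochastic block models: Exact graph matching with applications to recovering communities," *NeurIPS*, 2021.

[9] J. Yang and H. W. Chung, "Graph matching in correlated stochastic block models for improved graph clustering," arXiv:2309.05182, 2023.

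[10] M. Z. Rácz and A. Sridhar, "Matching correlated inhomogeneous random graphs using the $k$-core estimator," arXiv:2302.05407, 2023.

[11] V. Lyzinski and D. L. Sussman, "Matchability of heterogeneous networks pairs," arXiv:1705.02294, 2017.

[12] D. Cullina, P. Mittal and N. Kiyavash, "Fundamental limits of database alignment," arXiv:1805.03829, 2018.

[13] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[14] E. Bolthausen and N. Kistler, "On a nonhierarchical version of the generalized random energy model," *Ann. Appl. Probab.*, vol. 16, 2006.

[15] H. Du, S. Gong and R. Huang, "The algorithmic phase transition of random graph alignment problem," arXiv:2307.06590, 2023.
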